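# The cost of unbounded penalty parameters in an augmented Lagrangian method for analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded penalty parameters are sought in augmented Lagrangian methods because large ones are believed to make the subproblems expensive. This paper measures that expense near a strict local minimizer $x^*$ of a real-analytic problem with equality and inequality constraints. Neither a constraint qualification nor the existence of multipliers is assumed. Near every such minimizer, $f(x)-f(x^*)+\Lambda\|V(x)\|^{a/b}\ge\|x-x^*\|^a/\Lambda$ for some $1\le a\le b$ with $b\ge2$, where $V$ is the constraint violation. Let the penalty parameter grow geometrically from a large value, with a starting point close enough to $x^*$. Then a second-order trust-region solver, with suitable constants and a radius tuned to $a$ and $b$, reaches error $\varepsilon$ in a total of $O(\varepsilon^{-2(b-2)/3})$ inner iterations if $b>2$, and $O(\log(1/\varepsilon))$ if $b=2$. The case $b=2$ covers the second-order sufficient condition. Conversely, suppose that the equality constraints are curved in every tangent direction and that the exponents are attained, with $a<b$. Then halving the error $e$ of a subproblem minimizer takes at least of order $e^{-2(b-2)/3}$ monotone line searches near $x^*$. This holds for all directions, all safeguarded multipliers and all penalty parameters compatible with the usual feasibility test. On a family of examples, the same lower bound is proved for the exact method of multipliers with arbitrary, possibly bounded, penalty parameters.

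**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; inner iterations; degenerate problems; lower bounds

**AMS Subject Classifications:** 90C30; 65K05; 90C60

## 1. Introduction

This paper deals with the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are smooth. We write $G=(h,g)$ and $V(x)=(h(x),g(x)_+)$. For $\rho>0$ and $y=(\lambda,\mu)$ with $\mu\ge0$, the Powell–Hestenes–Rockafellar augmented Lagrangian is

$$L_\rho(x,y)=f(x)+y^Tu+\frac\rho2\|u\|^2,\qquad u=u_\rho(x,y)=\big(h(x),\max\{g(x),-\mu/\rho\}\big).\tag{2}$$

Up to a term that does not depend on $x$, this is the function minimized at the outer iterations of Algencan [2].

Birgin, Fernández and Martínez [6] proved that the penalty parameters of a version of Algencan stay bounded. Their main hypotheses are the Mangasarian–Fromovitz constraint qualification (MFCQ), uniqueness of the multiplier and the second-order sufficient condition (SOSC). They also point out that the need for such a result is disputed. A large penalty parameter accelerates the outer iteration, but it forces short steps within the subproblems. They leave open which effect prevails.

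Later work weakened the hypotheses for boundedness. SOSC suffices if the dual iterates come close to a multiplier that satisfies it [12], and noncriticality plays the same role for equality constraints [15]. These results count outer iterations, as do the rate estimates for penalty methods in [16]. The classical bounds on the number of inner iterations per outer iteration [10,13] concern regular solutions. Worst-case upper bounds on the work needed to find approximate KKT points are given in [5,7], and in [14] for the quadratic penalty method under a regularity condition. To our knowledge, the order of the total work at a degenerate solution, where the penalty parameters may have to diverge, has not been determined.

We study this question for analytic problems, in terms of the growth exponents $a\le b$ of the minimizer (Assumption A2). The results are as follows.

1. With geometrically increasing penalty parameters, a suitably tuned trust-region solver needs, locally, $O(\varepsilon^{-2(b-2)/3})$ inner iterations to reach error $\varepsilon$ when $b>2$. When $b=2$, it needs a bounded number per outer iteration. In particular, SOSC at one multiplier gives linear convergence in terms of total work, with no constraint qualification and arbitrary bounded multiplier estimates (Theorem 3.1 and Corollary 3.1).
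2. If the equality constraints are curved and the exponents are attained (Assumptions A3 and A4), the exponent $2(b-2)/3$ is optimal for halving the error of a subproblem minimizer. The lower bound covers every monotone line-search solver whose iterates stay near the solution, even one that knows the solution, and every penalty strategy that respects the feasibility test of [2] (Theorem 3.2 and Corollary 3.2).
3. On explicit examples with exactly solved subproblems, dropping the test and the safeguards in order to keep the penalty parameter bounded does not improve the exponent. On a regular example, the two effects described in [6] cancel, up to a constant factor, over a wide range of penalty parameters (Theorem 4.1).

Several ideas come from elsewhere. Slow progress in the curved valleys of penalty functions is a familiar phenomenon; see, for example, [18]. Jarre [17] counted the segments of piecewise linear descent paths for one unconstrained function, and a related count gives lower bounds for interior-point methods [1]. Anitescu [3] obtained linear convergence under MFCQ and quadratic growth with a nonsmooth exact penalty. Our Lemma 3.1 is a simultaneous, finite-step form of the Bochnak–Łojasiewicz inequality [8]. Our trust region weights inactive constraints as Dikin's ellipsoid does, and the model decrease serves as a stopping measure, as in [9].

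Section 2 describes the outer and inner algorithms. The upper and lower bounds are proved in Section 3. Section 4 contains the examples, and Section 5 discusses the scope of the results.

**Notation.** Norms are Euclidean, maxima of vectors are componentwise, and $v_+=\max\{v,0\}$. The closed ball with centre $x$ and radius $\delta$ is $B(x,\delta)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on penalty parameters, iterates or iteration indices.

## 2. Algorithm

Let $\mathcal L(x,y)=f(x)+y^TG(x)$. Multiplier estimates are taken from the safeguarding set

$$\mathcal Y=\{y=(\lambda,\mu)\mid \mu\ge0,\ \|y\|\le Y\},$$

where $Y\ge0$ is fixed. We may write $L_\rho(x,y)=f(x)+\sum_i\psi_i(G_i(x))$, where $\psi_i$ is convex and $\psi_i(0)=0$. Its derivative is $\psi_i'(v)=y_i+\rho v$ for an equality and $\psi_i'(v)=(y_i+\rho v)_+$ for an inequality. For $y\in\mathcal Y$ and $u=u_\rho(x,y)$,

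$$\|V(x)\|\le\|u\|\le\|V(x)\|+Y/\rho,\tag{3}$$

$$f(x)-Y\|u\|+\frac\rho2\|u\|^2\le L_\rho(x,y)\le f(x)+Y\|V(x)\|+\frac\rho2\|V(x)\|^2.\tag{4}$$

The last inequality holds because $\psi_i$ is nondecreasing for an inequality constraint.

**Definition 2.1.** Let $\Theta\ge1$. A step from $z$ to $z+s$ is a *$\Theta$-search* for a function $F$ if

$$\operatorname{osc}(F;z,s):=\max_{0\le t\le1}F(z+ts)-\min_{0\le t\le1}F(z+ts)\le\Theta\,\big(F(z)-F(z+s)\big).$$

A monotone line search, meaning a step along which $F$ does not increase, is a $1$-search. An Armijo step with parameter $\alpha$ along which $F$ is convex is a $(1/\alpha)$-search. The definition places no restriction on how the direction is chosen.

The outer scheme is that of [2], with the stopping rule for the subproblems left open.

**Algorithm 2.1.** Let $x^0\in\mathbb R^n$, $\rho_1\ge\rho_0>0$, $r\in(0,1)$ and $\gamma>1$ be given. Set $k\leftarrow1$.

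**Step 1.** Choose $y^k\in\mathcal Y$ and put $L_k=L_{\rho_k}(\cdot,y^k)$.

**Step 2.** Starting from $x^{k-1}$, take finitely many steps on $L_k$. Call the last point $x^k$, and put $\nu_k=\|u_{\rho_k}(x^k,y^k)\|$.

**Step 3.** If $k=1$ or $\nu_k\le r\nu_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise, choose $\rho_{k+1}\ge\gamma\rho_k$. Set $k\leftarrow k+1$ and return to Step 1.

The number $\rho_0$ represents the penalty level at which $x^0$ was obtained. Every tail of a run is again a run, so statements about $(x^0,\rho_0)$ apply to each pair $(x^j,\rho_j)$.

For the upper bound, Step 2 is carried out by the following method.

**Algorithm 2.2.** Let $\rho$, $y$, a point $z$, a radius $\Delta>0$ and a constant $K>0$ be given.

**Step 1.** Compute $u=u_\rho(z,y)$, $y^+=y+\rho u$, the slacks $\zeta=u-G(z)\ge0$ and the weights $w_i=\Delta^2+\zeta_i$.

**Step 2.** Find a global minimizer $s$ of

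$$Q(s)=\nabla\mathcal L(z,y^+)^Ts+\tfrac12s^T\nabla^2\mathcal L(z,y^+)s$$

on the ellipsoid

$$T=\Big\{s\ \Big|\ \frac{\|s\|^2}{\Delta^2}+\sum_i\frac{(\nabla G_i(z)^Ts)^2}{w_i^2}\le1\Big\}.$$

**Step 3.** If $Q(s)>-K\rho\Delta^4$, stop and return $z$. Otherwise, set $z\leftarrow z+s$ and return to Step 1.

Derivatives are taken with respect to $x$. An iteration requires one evaluation of the data and their first two derivatives, and one classical trust-region subproblem. The next lemma shows that the model is accurate on $T$, although $L_\rho$ need not be twice differentiable.

**Lemma 2.1.** *Let $f$ and $G$ be of class $C^3$ near a compact convex set $X$. There is $K_0>0$ with the following property. If $B(z,\Delta)\subset X$ and $1+\|y^+\|\le\rho\Delta$, then*

$$|L_\rho(z+s,y)-L_\rho(z,y)-Q(s)|\le\tfrac14K_0\rho\Delta^4\quad\text{for all }s\in T.\tag{5}$$

*If also $K\ge K_0$, a step taken from $z$ by Algorithm 2.2 is a $2$-search and reduces $L_\rho(\cdot,y)$ by at least $\frac34K\rho\Delta^4$.*

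*Proof.* Put $e_i=G_i(z+s)-G_i(z)$. For $s\in T$, Taylor's formula gives

$$|e_i|\le w_i+C\Delta^2=\zeta_i+(1+C)\Delta^2.$$

We have $\psi_i'(G_i(z))=y_i^+$, and

$$0\le\psi_i(G_i(z)+e_i)-\psi_i(G_i(z))-y_i^+e_i\le\frac\rho2(|e_i|-\zeta_i)_+^2\le C\rho\Delta^4 .$$

If $\zeta_i=0$, the second inequality holds because $\psi_i'$ is $\rho$-Lipschitz. If $\zeta_i>0$, the quantity being bounded equals $\frac\rho2(e_i-\zeta_i)_+^2$.

Hence the change in $L_\rho(\cdot,y)$ differs from the change in $\mathcal L(\cdot,y^+)$ by at most $C\rho\Delta^4$. The latter differs from $Q(s)$ by at most $C(1+\|y^+\|)\Delta^3\le C\rho\Delta^4$. This proves (5).

Now let $s$ be a step that is taken, and put $D=-Q(s)\ge K\rho\Delta^4$. The quadratic $t\mapsto Q(ts)$ has a nonpositive derivative at $0$, because $Q(s)\le Q(-s)$. It also has a nonpositive derivative at $1$, where its minimum on $[0,1]$ is attained. So it is nonincreasing on $[0,1]$. By (5), the decrease of $L_\rho$ is at least $3D/4$ and its oscillation is at most $3D/2$. ∎

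## 3. Penalty growth and the number of inner iterations

Let $x^*$ be feasible, and put $f^*=f(x^*)$. The upper bound uses the first two of the following assumptions.

**Assumption A1.** The functions $f$, $h$ and $g$ are real-analytic near $x^*$.

**Assumption A2.** There are $\Lambda>0$ and real numbers $1\le a\le b$, with $b\ge2$, such that, near $x^*$,

$$f(x)-f^*+\Lambda\|V(x)\|^{a/b}\ge\|x-x^*\|^a/\Lambda.$$

**Assumption A3.** There is an integer $q\ge2$ such that, for every $d\ne0$, the map $t\mapsto h(x^*+td)$ has a nonzero derivative of order at most $q$ at $t=0$.

**Assumption A4.** We have $a<b$ and $f(x)\ge f^*-C\|x-x^*\|^a$ near $x^*$. Moreover, for all small $\tau>0$ there are points $v_\tau$, tending to $x^*$ as $\tau\to0$, with $f(v_\tau)\le f^*-\tau^a$ and $\|V(v_\tau)\|\le C\tau^b$.

We need three standard facts [4,11]. They concern bounded subanalytic sets. These include the bounded sets defined by first-order formulas in polynomials and in analytic functions restricted to compact balls.

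- *Curve selection.* If $v$ lies in the closure of such a set, there is an arc that is analytic at $\tau=0$, starts at $v$, and lies in the set for small $\tau>0$.
- *Uniform finiteness.* The fibres of such a set under a coordinate projection have a bounded number of connected components.
- *The Łojasiewicz inequality.* If $F_1$ and $F_2$ are continuous and subanalytic on a compact ball, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\alpha$ for some $\alpha\in(0,1]$.

**Remark.** Under A1, every strict local minimizer satisfies A2 for some exponents; compare [19]. Indeed, the Łojasiewicz inequality gives

$$(f^*-f)_+\le C\|V\|^\alpha\quad\text{and}\quad\|x-x^*\|^a\le C\big((f-f^*)_++\|V\|\big)$$

for some $\alpha\in(0,1]$ and $a\ge2$. We may then take $b=a/\alpha$.

If SOSC holds at some multiplier $y^*$, then $L_\rho(x,y^*)\ge f^*+c\|x-x^*\|^2$ near $x^*$ for some $\rho$ [12]. The second inequality in (4) then gives A2 with $a=b=2$.

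Assumption A3 holds with $q=2$ if, for example, a linear combination of the equality constraints has a Hessian that is definite on the null space of their Jacobian. This covers spheres, ellipsoids and orthogonality constraints. Assumption A4 expresses that the exponents in A2 are attained.

From now on, $B=B(x^*,\delta)$, where $\delta\le1/2$ is fixed and small enough for the assumptions and lemmas in use. All penalty parameters are at least a sufficiently large $\bar\rho\ge1$. In particular, the data are analytic near $B(x^*,2\delta)$. On that ball, each $g_i$ with $g_i(x^*)<0$ is bounded away from zero and contributes a constant to $L_\rho$.

The first lemma moves a point a short distance so that $f-f^*$ and all the active constraints shrink together.

**Lemma 3.1.** *Let Assumption A1 hold, and let $\mathcal F$ consist of $f-f^*$ and the functions $G_i$ that vanish at $x^*$. There are $\delta>0$ and $C_0\ge1$ such that, for every $x\in B(x^*,\delta)$ and every $t\in(0,1/(2C_0)]$, some point $x'$ satisfies*

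$$\|x'-x\|\le C_0t\|x-x^*\|,\qquad\varphi(x')=(1-\xi_\varphi t)\varphi(x)\quad\text{with }\xi_\varphi\in[\tfrac12,C_0],\ \text{for all }\varphi\in\mathcal F.\tag{6}$$

*Proof.* Consider pairs $(x,\sigma)$ with $x$ in a small fixed ball around $x^*$ and $\sigma\in(0,1]$. Call a pair *bad* if, with $C_0=1/\sigma$, there is $t\in(0,\sigma/2]$ for which no $x'$ satisfies (6). The bad pairs form a bounded subanalytic set, and none has $x=x^*$.

If the lemma is false, $(x^*,0)$ lies in the closure of this set. Curve selection gives an analytic arc $(x(\tau),\sigma(\tau))$ that starts at $(x^*,0)$ and is bad for small $\tau>0$. For $0<t\le\sigma(\tau)/2$, take

$$x=x(\tau),\qquad x'=x((1-t)\tau).$$

The estimates below hold as $\tau\to0$, uniformly in this range of $t$.

If $x(\tau)-x^*$ vanishes to order $j$, then $\|x'-x\|\le(j+o(1))\,t\|x-x^*\|$.

For $\varphi\in\mathcal F$, put $\chi(\tau)=\varphi(x(\tau))$. If $\chi\equiv0$, any $\xi_\varphi$ will do. Otherwise, $\chi$ vanishes to some order $j_\varphi\ge1$, so $\tau\chi'(\tau)/\chi(\tau)\to j_\varphi$. Integrating from $(1-t)\tau$ to $\tau$, we get

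$$\varphi(x')/\varphi(x)=(1-t)^{j_\varphi+o(1)}=1-(j_\varphi+o(1))\,t.$$

Since $1/\sigma(\tau)\to\infty$, (6) holds for all small $\tau$ and all $t$ in the range. This contradicts the choice of the arc. ∎

Under A2, define

$$\eta=\eta(\rho)=\rho^{-1/(2b-a)},\qquad P_\rho(x)=|f(x)-f^*|+\rho\|V(x)\|^2+\eta^a,$$

and write $\eta_k=\eta(\rho_k)$. We will often use the relations

$$\rho\eta^{2b}=\eta^a,\qquad1/\rho\le\eta^b\le\eta^a.\tag{7}$$

A point $x\in B$ is *$\beta$-accurate at level $\rho$* if $P_\rho(x)\le\beta\eta^a$. For a given $\rho$, all points close enough to $x^*$ are $2$-accurate.

**Lemma 3.2.** *Let Assumption A2 hold. For $x\in B$ and $y\in\mathcal Y$,*

$$\|x-x^*\|^a\le CP_\rho(x),\qquad\tfrac18P_\rho(x)-C\eta^a\le L_\rho(x,y)-f^*\le CP_\rho(x).\tag{8}$$

*Proof.* Write $\|V(x)\|=v\eta^b$. Then $\|V(x)\|^{a/b}=v^{a/b}\eta^a$ and $\rho\|V(x)\|^2=v^2\eta^a$. Since $a/b\le1$, for each $\sigma>0$ there is $C_\sigma$ with

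$$(f^*-f(x))_+\le\Lambda\|V(x)\|^{a/b}\le\sigma\rho\|V(x)\|^2+C_\sigma\eta^a.\tag{9}$$

Together with A2, this gives the first inequality in (8). By (3) and (4),

$$f(x)+\frac\rho4\|V(x)\|^2-\frac{Y^2}\rho\le L_\rho(x,y)\le f(x)+\rho\|V(x)\|^2+\frac{Y^2}{2\rho}.$$

The other two inequalities follow from (7), from (9) with $\sigma=1/16$, and from the identity $f-f^*=|f-f^*|-2(f^*-f)_+$. ∎

**Lemma 3.3.** *Let Assumptions A1 and A2 hold. There is $\beta_0\ge1$ such that, if $x\in B$ is not $\beta_0$-accurate at level $\rho$, and $t$ and $x'$ are as in Lemma 3.1, then*

$$L_\rho(x,y)-L_\rho(x',y)\ge\frac t{32}P_\rho(x)\quad\text{for all }y\in\mathcal Y.$$

*Proof.* By (6),

$$f(x)-f(x')\ge t\Big(\tfrac12|f(x)-f^*|-(C_0+\tfrac12)(f^*-f(x))_+\Big).$$

Let $G_i\in\mathcal F$. Put $v=G_i(x)$ and $v'=G_i(x')=(1-\xi t)v$, where $\xi t\le1/2$. By convexity,

$$\psi_i(v)-\psi_i(v')\ge\xi t\,\psi_i'(v')\,v .$$

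For an equality, or for an inequality with $v\ge0$,

$$\psi_i'(v')v\ge\frac\rho2v^2-Y|v|\ge\frac\rho4v^2-\frac{Y^2}\rho.$$

For an inequality with $v<0$, we have $0\le\psi_i'(v')\le Y$, and this derivative vanishes unless $|v|\le2Y/\rho$. So $\psi_i'(v')v\ge-2Y^2/\rho$ in that case.

Therefore the constraints contribute at least $t(\rho\|V(x)\|^2/8-C/\rho)$ to the decrease. Using (7), and (9) with $\sigma=1/(16C_0+8)$, we obtain

$$L_\rho(x,y)-L_\rho(x',y)\ge t\Big(\tfrac1{16}P_\rho(x)-C\eta^a\Big).$$

Take $\beta_0=\max\{1,32C\}$. ∎

The usual ways of solving a subproblem produce accurate points. For a minimizer of $L_\rho(\cdot,y)$ on $B$, this follows from (8) and $L_\rho(x^*,y)\le f^*$. For approximate stationary points, let $t\to0$ in Lemma 3.3. With (6) and (8), this shows that $\|\nabla L_\rho(x,y)\|\ge c\eta^{a-1}$ at every $x\in B$ that is not $\beta_0$-accurate.

We can now prove the upper bound. Let $K_0$ be given by Lemma 2.1 for $X=B(x^*,2\delta)$.

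**Theorem 3.1.** *Let Assumptions A1 and A2 hold, and let $K\ge K_0$. There is $\theta_0\in(0,1]$ such that, for every $\theta\in(0,\theta_0]$ and $\beta\ge1$, there are $\bar\rho$ and $C$ with the following property.*

*Let $\rho_0\ge\bar\rho$, let $x^0$ be $\beta$-accurate at level $\rho_0$, let $\rho_k=\gamma^k\rho_0$, and let $y^k\in\mathcal Y$ be arbitrary. Compute $x^k$ from $x^{k-1}$ by Algorithm 2.2 with*

$$\Delta=\theta\,\eta_k^{(2b-1)/3}.$$

*Then all inner iterates lie in $B$ and all steps are $2$-searches. For every $k\ge1$, the point $x^k$ is $\beta_0$-accurate at level $\rho_k$, it satisfies $\|x^k-x^*\|\le C\eta_k$, and it is found in at most $C\eta_k^{-2(b-2)/3}$ inner iterations.*

*Proof.* We may assume that $\beta\ge\beta_0$. Suppose, by induction, that $x^{k-1}$ is $\beta$-accurate at level $\rho_{k-1}$. Write $\rho=\rho_k$, $\eta=\eta_k$ and $E=\rho\Delta^4$. Then

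$$E=\theta^4\eta^{a+2(b-2)/3}\le\theta^4\eta^a,\qquad E/\Delta=\theta^3\eta^{a-1}.\tag{10}$$

*The number of iterations.* Since $a/(2b-a)\le1$, we have $P_\rho(x^{k-1})\le\gamma^2\beta\eta^a$. By (8), every $z\in B$ with $L_k(z)\le L_k(x^{k-1})$ satisfies

$$|L_k(z)-f^*|\le C\eta^a,\qquad\|z-x^*\|\le C\eta,\qquad\|V(z)\|\le C\eta^b.\tag{11}$$

For such a point, (3) and (7) give $(1+\|y^+\|)/\rho\le C\eta^b$. Moreover, $\eta^b/\Delta=\eta^{(b+1)/3}/\theta$. So, if $\bar\rho$ is large enough,

$$1+\|y^+\|\le\rho\Delta\quad\text{and}\quad B(z,\Delta)\subset B.$$

By Lemma 2.1, a step from $z$ is a $2$-search and reduces $L_k$ by at least $3KE/4$. The new point lies in $B$, so it satisfies (11) again. By (10) and (11), Algorithm 2.2 stops after at most

$$1+C\eta^a/E\le C\eta^{-2(b-2)/3}$$

iterations.

*The accuracy of the last point.* Let $z$ be an inner iterate that is not $\beta_0$-accurate. We show that the algorithm does not stop at $z$. The constants in this part do not depend on $\theta$ or $\beta$.

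Put $P=P_\rho(z)$ and $\ell=\|z-x^*\|>0$. Apply Lemma 3.1 at $z$ with

$$t=\kappa\min\big\{\Delta/\ell,\ \sqrt{E/P}\big\},$$

where the constant $\kappa\le1/(2C_0)$ will be fixed shortly. By (10), $t\le\kappa$. Let $s=x'-z$, so that $\|s\|\le C_0\kappa\Delta$.

For every $i$, we have $|G_i(x')-G_i(z)|\le Ct|G_i(z)|$. If $G_i(x^*)=0$, this follows from (6). Otherwise, it holds because $|G_i|$ is bounded away from zero on $B$ and $\|s\|\le Ct$.

Next, $|G_i(z)|\le\zeta_i+\|u\|$, and $\|u\|\le C\sqrt{P/\rho}$ by (3) and (7). Hence $t\|u\|\le C\kappa\sqrt{E/\rho}=C\kappa\Delta^2$, and

$$|\nabla G_i(z)^Ts|\le Ct|G_i(z)|+C\|s\|^2\le C\kappa w_i .$$

Thus $s\in T$ for a small $\kappa$ that depends only on the problem and on $Y$.

By (8), $\eta^{a-1}\ell\le CP$. So (10) gives $\Delta P/\ell\ge cE/\theta^3$ and $\sqrt{EP}\ge E/\theta^2$. Therefore $tP\ge cE/\theta^2$. Choose $\theta_0$ so small that $tP/32\ge2KE$. By Lemma 3.3 and (5),

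$$Q(s)\le-2KE+\tfrac14KE<-KE,$$

and the algorithm does not stop at $z$.

Consequently, $x^k$ is $\beta_0$-accurate. This completes the induction, and (8) gives the bound on $\|x^k-x^*\|$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.1, the total number of inner iterations performed until $\|x^k-x^*\|\le\varepsilon$ is*

$$O\big(\varepsilon^{-2(b-2)/3}\big)\ \text{ if }b>2,\qquad O\big(\log(1/\varepsilon)\big)\ \text{ if }b=2.$$

*In particular, the second bound holds, with $\Delta=\theta\rho_k^{-1/2}$, when the data are analytic and SOSC holds at some multiplier.*

*Proof.* The numbers $\eta_k$ decrease geometrically. Add the bounds of Theorem 3.1 up to the first $k$ with $C\eta_k\le\varepsilon$. Under SOSC, take $a=b=2$. ∎

We turn to the lower bound. The next lemma shows that a long segment has a large oscillation, whatever its direction.

**Lemma 3.4.** *Let Assumptions A1 and A3 hold. If $\delta$ is small enough and $\bar\rho$ is large enough, then*

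$$\operatorname{osc}(L_\rho(\cdot,y);z,s)\ge c\,\rho\|s\|^{2q}$$

*for all $\rho\ge\bar\rho$, $y\in\mathcal Y$ and $z,z+s\in B$.*

*Proof.* Let $I$ be a set of constraints that are active at $x^*$, containing all the equalities. For a unit vector $d$, put

$$\Phi_{I,d}(t)=\tfrac12\sum_{i\in I}G_i(x^*+td)^2.$$

By A3, this function vanishes at $0$ to an order between $2$ and $2q$. By compactness, there is $\kappa>0$ such that

$$\max_{2\le j\le2q}|\Phi_{I,d}^{(j)}(0)|\ge2\kappa\quad\text{for all }I\text{ and }d.$$

Let $s\ne0$ and $d=s/\|s\|$. By uniform finiteness, the segment $[z,z+s]$ splits into a bounded number of pieces, inside each of which the set $\{i\mid g_i+\mu_i/\rho>0\}$ is constant. The longest piece has length $l\ge c\|s\|$. On it, for one of the sets $I$,

$$\frac{L_\rho}\rho=\frac f\rho+\frac12\sum_{i\in I}\Big(G_i+\frac{y_i}\rho\Big)^2+\text{constant}.$$

For $j\le2q$, the $j$th derivative of this function along $d$ differs from $\Phi_{I,d}^{(j)}(0)$ by at most $C(\delta+1/\rho)$. So, for some $j\in\{2,\dots,2q\}$, its modulus is at least $\kappa$ on the whole piece.

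The $j$th finite difference of $L_\rho$ with spacing $l/j$ then has modulus at least $\kappa\rho(l/j)^j$. This modulus is also at most $2^{j-1}$ times the oscillation. Since $l\le1$, the result follows. ∎

By Lemma 3.4, a search of length $\|s\|$ must decrease $L_k$ by a multiple of $\rho_k\|s\|^{2q}$. The next proof shows that the decreases, each divided by its $\rho_k$, have a sum that is bounded independently of the strategy.

**Theorem 3.2.** *Let Assumptions A1–A3 hold, and let $\beta\ge1$. There are $\bar\rho$ and $C$ with the following property. Consider any run of Algorithm 2.1 in which $\rho_0\ge\bar\rho$ and $x^0$ is $\beta$-accurate at level $\rho_0$. Suppose that its first $N$ steps are $\Theta$-searches, stay in $B$ and end at $z$. Then*

$$\|z-x^0\|^{2q}\le C\,\Theta\,N^{2q-1}\eta_0^{2b}.\tag{12}$$

*No accuracy is required of the subproblem solutions, and no upper bound is imposed on the penalty parameters.*

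*Proof.* Let $z$ be reached during outer iteration $l$. Ending that iteration at $z$, we may assume that $z=x^l$. Write $\eta=\eta_0$, and put

$$W_k=\frac{L_k-f^*}{\rho_k},\qquad D_k=W_k(x^{k-1})-W_k(x^k)\ge0,\qquad S=\max\Big\{1,\frac{\nu_1}{\eta^b},\dots,\frac{\nu_l}{\eta^b}\Big\}.$$

We will prove that $\sum_kD_k\le C\eta^{2b}$.

By (7), $\eta^b/\rho_0\le\eta^a/\rho_0=\eta^{2b}$. So (4) and the accuracy of $x^0$ give

$$W_1(x^0)\le C\eta^{2b}.\tag{13}$$

By A2 and (3), $f^*-f(x^k)\le\Lambda\nu_k^{a/b}\le\Lambda S\eta^a$ for $1\le k\le l$. The first inequality in (4) then yields

$$W_k(x^k)\ge\tfrac12\nu_k^2-CS\eta^{2b}.\tag{14}$$

Using both inequalities in (4), together with $\|V(x^k)\|\le\nu_k$ and $\rho_{k+1}\ge\rho_k$, we obtain, for $k<l$,

$$W_{k+1}(x^k)-W_k(x^k)\le\Lambda S\eta^a\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)+\frac{2Y\nu_k}{\rho_k}.\tag{15}$$

The first terms on the right telescope, and their sum is at most $\Lambda S\eta^{2b}$.

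For the second terms, divide the indices $k<l$ into blocks. A block starts at $k=1$ and at each index where the test of Step 3 fails. Within a block, $\nu_k$ shrinks by at least the factor $r$ from one index to the next. In the block that starts at the $i$th failure, $\rho_k\ge\gamma^{i-1}\rho_0$. Therefore

$$\sum_{k<l}\frac{\nu_k}{\rho_k}\le\frac{S\eta^b}{(1-r)\rho_0}\Big(1+\frac\gamma{\gamma-1}\Big)\le CS\eta^{2b}.\tag{16}$$

For every $j\le l$, (13)–(16) give

$$0\le\sum_{k=1}^jD_k=W_1(x^0)+\sum_{k<j}\big(W_{k+1}(x^k)-W_k(x^k)\big)-W_j(x^j)\le CS\eta^{2b}-\tfrac12\nu_j^2 .$$

Hence $S^2\le\max\{1,2CS\}$, so $S$ is bounded by a constant. Taking $j=l$, we conclude that $\sum_kD_k\le C\eta^{2b}$.

Let $s^1,\dots,s^N$ be the steps. By Definition 2.1 and Lemma 3.4,

$$c\sum_{i=1}^N\|s^i\|^{2q}\le\Theta\sum_{k=1}^lD_k\le C\Theta\eta^{2b}.$$

Hölder's inequality gives $\|z-x^0\|^{2q}\le N^{2q-1}\sum_i\|s^i\|^{2q}$, and (12) follows. ∎

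When $q=2$ and the exponents are attained, the two bounds agree.

**Corollary 3.2.** *Let Assumptions A1–A4 hold with $q=2$, and fix $\Theta\ge2$. Let $\rho_0$ be large enough, let $x^0$ minimize $L_{\rho_0}(\cdot,y^0)$ on $B$ for some $y^0\in\mathcal Y$, and put $e=\|x^0-x^*\|$. Among all runs of Algorithm 2.1 that stay in $B$ and use $\Theta$-searches, let $N^*$ be the least number of steps needed to reach $B(x^*,e/2)$. Then*

$$c\,\eta_0\le e\le C\eta_0\qquad\text{and}\qquad c\,e^{-2(b-2)/3}\le N^*\le C\,e^{-2(b-2)/3}.$$

*The method of Theorem 3.1 attains the upper bound.*

*Proof.* Write $\eta=\eta_0$. By (8), $x^0$ is $\beta$-accurate for a fixed $\beta$, and $e\le C\eta$.

Take $\tau=\kappa\eta$ in A4. By (4) and (7),

$$L_{\rho_0}(x^0,y^0)-f^*\le-\kappa^a\eta^a+C\kappa^b\eta^b+C\kappa^{2b}\eta^a .$$

Since $a<b$, the right-hand side is at most $-\kappa^a\eta^a/2$ for a small fixed $\kappa$ and all small $\eta$. On the other hand,

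$$L_{\rho_0}(x^0,y^0)\ge f(x^0)-\frac{Y^2}{2\rho_0},\qquad\frac1{\rho_0}=o(\eta^a).$$

So $f(x^0)\le f^*-c\eta^a$, and A4 gives $e\ge c\eta$.

A point of $B(x^*,e/2)$ is at distance at least $e/2$ from $x^0$. By (12), $(N^*)^3\ge ce^4/\eta^{2b}\ge ce^{4-2b}$, which is the lower bound.

The method of Theorem 3.1 reaches $B(x^*,e/2)$ in a bounded number of outer iterations, because $e\ge c\eta_0$. Each of them takes at most $Ce^{-2(b-2)/3}$ steps. ∎

The lower bound applies again at every later outer iterate that minimizes its subproblem on $B$. For general $q$, the same proof gives $N^*\ge c\,e^{-2(b-q)/(2q-1)}$, which is unbounded as $e\to0$ whenever $b>q$.

## 4. Examples

### 4.1 *Problems on which the exponent is attained*

For integers $1\le a<b$, consider

$$\text{Minimize }-x_1^a\quad\text{subject to}\quad x_1^b=0,\quad x_2-x_1^2=0.$$

Near $x^*=0$, we have $|x_1|\le\|V(x)\|^{1/b}$ and $|x_2|\le2\|V(x)\|^{1/b}$, so A2 holds. The second constraint gives A3 with $q=2$. The points $v_\tau=(\tau,\tau^2)$ give A4.

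By Corollary 3.2, for large $\rho$ the subproblem minimizers stay at a distance of order $\eta(\rho)$ from the solution, whatever the safeguarded multipliers are. If $a=1$ and $b=2$, no Lagrange multiplier exists, and yet each halving of the error costs a bounded number of steps. If $b\ge3$, the cost of a halving grows like $e^{-2(b-2)/3}$.

### 4.2 *Bounded versus unbounded penalty parameters*

Theorem 3.2 uses the safeguards and the test of Step 3. One might hope to escape it by dropping both, keeping the penalty parameter moderate and letting the multipliers grow. To examine this possibility, consider

$$\text{Minimize }\tfrac12(x_1-1)^2\quad\text{subject to}\quad\omega x_1^b=0,\quad x_2-x_1^2=0,\tag{17}$$

where $0<\omega\le1$ and $b$ is $1$ or a positive even integer. The solution is $0$. For $b=1$, the constraint Jacobian is nonsingular, so the solution is regular.

Start from $x^0=(1,1)$ and $\lambda^1=0$. The exact method of multipliers takes for $x^k$ a stationary point of $L_k=L_{\rho_k}(\cdot,\lambda^k)$, and sets $\lambda^{k+1}=\lambda^k+\rho_kh(x^k)$.

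**Theorem 4.1.** *Apply the exact method of multipliers to (17), with an arbitrary sequence of positive penalty parameters. Suppose that each $x^k$ is reached from $x^{k-1}$ by finitely many $\Theta$-searches for $L_k$. If $j\ge0$ and $e=|x_1^j|$, then reaching a point with $|x_1|\le e/2$ from $x^j$ takes at least*

$$\tfrac1{12}\,\Theta^{-1/3}\,\omega^{-2/3}\,e^{-2(b-2)/3}$$

*steps.*

*Moreover, let $b=1$ and $\rho_k\equiv\rho\in[\omega^{-4/3},\omega^{-2}]$. Then an outer iterate with $|x_1|\le1/2$ can be reached from $x^0$ by at most $4\omega^{-2/3}$ monotone line searches.*

*Proof.* Stationarity with respect to $x_2$ gives $\lambda_2^k=0$ and $h_2(x^k)=0$ for all $k$. So $\|h(x^j)\|=\omega e^b$. If $b$ is even, then $\lambda_1^k\ge0$, and stationarity with respect to $x_1$ excludes $x_1^k=0$. If $b=1$, it gives $x_1^k=x_1^{k-1}/(1+\rho_k\omega^2)$. Thus $e>0$.

In both cases, $\mathcal L(\cdot,\lambda^k)$ is convex and stationary at $x^{k-1}$, so $x^{k-1}$ minimizes it. Hence, for every $z$,

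$$\frac{L_k(x^{k-1})-L_k(z)}{\rho_k}\le\tfrac12\|h(x^{k-1})\|^2-\tfrac12\|h(z)\|^2.\tag{18}$$

The fourth derivative of $t\mapsto L_k(z+ts)$ is at least $12\rho_ks_1^4$. The second constraint contributes exactly this amount, and the other terms contribute nonnegative amounts. The fourth finite difference with spacing $1/4$ is at most eight times the oscillation. Therefore

$$\operatorname{osc}(L_k;z,s)\ge\tfrac3{512}\rho_ks_1^4 .$$

Suppose that $N$ steps $s^1,\dots,s^N$ lead from $x^j$ to a point with $|x_1|\le e/2$. Adding (18) over the outer iterations involved and using Hölder's inequality, we get

$$(e/2)^4\le N^3\sum_i(s_1^i)^4\le\tfrac{256}3\,\Theta N^3\omega^2e^{2b}.$$

This proves the lower bound.

For the second part, put $\kappa=\rho\omega^2\in[\omega^{2/3},1]$. Then $x_1^k=(1+\kappa)^{-k}$, so $\lceil1/\kappa\rceil\le2/\kappa$ outer iterations suffice. Up to a constant,

$$L_k(x)=\frac{1+\kappa}2(x_1-x_1^k)^2+\frac\rho2(x_2-x_1^2)^2 .$$

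Put

$$M=\lceil\kappa\omega^{-2/3}\rceil\le2\kappa\omega^{-2/3},\qquad\sigma=(x_1^{k-1}-x_1^k)M^{-3/2},\qquad d_i=\sigma i^{3/2}.$$

Since $x_1^{k-1}-x_1^k\le\kappa$, we have $\rho\sigma^2\le1$. Join the points of the parabola $x_2=x_1^2$ with abscissae $x_1^k+d_i$, for $i=M,\dots,0$. With $l_i=d_i-d_{i-1}\le\frac32\sigma\sqrt i$, we have $\rho l_i^3\le\frac{27}8d_i$. The derivative of $L_k$ along the $i$th chord, parametrized by $t\in[0,1]$, is

$$-(1+\kappa)l_i(d_i-tl_i)+\rho l_i^4\,t(1-t)(1-2t)\le l_i(1-t)\Big(-d_i+\frac{\rho l_i^3}8\Big)\le0 .$$

So $M$ monotone line searches solve each subproblem, and the total is at most $4\omega^{-2/3}$. ∎

For even $b$, the exponent of $e$ is the same as in Corollary 3.2, whether or not the penalty parameters are bounded.

For $b=1$, as $\rho$ runs from $\omega^{-4/3}$ to $\omega^{-2}$, the number of outer iterations needed for the first halving falls from order $\omega^{-2/3}$ to one. Throughout this range, the least total number of monotone line searches stays between $\omega^{-2/3}/12$ and $4\omega^{-2/3}$.

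## 5. Final remarks

For the problems studied here, the boundedness of the penalty parameters does not decide the efficiency of the method. At a minimizer of an analytic problem with $b=2$, they may grow geometrically while the work per outer iteration stays bounded. When $b>2$, the equality constraints are curved and the exponents are attained, no strategy within Algorithm 2.1 keeps the number of line searches per halving of the error bounded. On the examples of Section 4.2, holding the penalty parameter fixed does not improve the order of the work either.

The results of Section 3 are local, and all constraints are penalized; lower-level constraints in the sense of [2,6] are not treated. The radius in Theorem 3.1 uses the exponents $a$ and $b$, and $K$ and $\theta$ depend on the problem. The theorem measures the primal error and does not assert convergence of the multipliers. Whether an adaptive rule achieves the same bound is open.

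The lower bound concerns the cost of halving the error of a given outer iterate. It does not exclude that a single very large increase of the penalty parameter, combined with well-chosen directions, gains much more than a factor of two at that cost. It also does not cover curvilinear searches, nonmonotone methods, or steps that cross a ridge much higher than the decrease they obtain. Within Algorithm 2.1, an inner solver that works near the solution must use steps of such kinds to beat the exponent $2(b-2)/3$ in Corollary 3.2.
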